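# Data Deletion in Online Learning: The Full Trade-off Between Retention and Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Retention rules require a learner to delete each data point soon after it arrives, yet the learner must go on making predictions. We determine what this costs when nothing may be stored except a subset of the last $m$ points. Consider $n$ rounds, a window $m=b\log_2 n$, and a regular model with a fixed number $d$ of parameters, such as linear or logistic regression. For every $b>0$, the minimax regret is $n^{\rho(b)+o(1)}$, where
$$\rho(b)=\max\Big\{1-\frac{2b}{d},\ \frac{d+1-2b}{2d+3},\ 0\Big\}.$$
For $b>(d+1)/2$ the regret is logarithmic, and we find its leading constant, which is piecewise linear in $b$. The same formulas hold for streaming learners with $m$ bits of memory. The main tool for the lower bounds is an inequality that limits the number of directions in which a finite-state process can gather Fisher information.

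## 1 INTRODUCTION

Machine learning models are often used while they are still being trained. Their performance is then measured by regret, the total excess loss over the period of use. For a regular model with $d$ parameters and unlimited storage, the optimal regret grows like $d\ln n$ in the normalization used below (Rissanen, 1984; Clarke and Barron, 1990).

Data protection rules limit storage. Immorlica et al. (2024) formalized a strict version of such rules: the learner's only state is a subset of the data, and every point must be deleted within $m$ rounds. They asked what performance is possible as a function of $m$, when a query may come at an unknown or random time. They showed that a logarithmic window is very powerful, because the choice of which points to delete carries information. Their bounds leave the coefficient of the logarithm undetermined, and changing that coefficient can change the error by a polynomial factor. This leaves the following question:

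<p align="center"><i>For each length of the retention window, how well can a learner predict?</i></p>

We answer it for regret, or equivalently for a query at a uniformly random round. Sections 2 and 3 review earlier work and define the problem. Section 4 states the theorem and gives the algorithms. Section 5 proves that they cannot be improved. Section 6 works out an example, and Section 7 concludes.

**Our Contributions:**

1. We find the regret exponent for every window $b\log_2n$. Regret changes from polynomial to logarithmic at $b=(d+1)/2$.
2. We attain the polynomial rate with a learner that occasionally discards part of an accurate model to make room for computing a better one.
3. We find the leading constant for every $b>(d+1)/2$. It comes from an optimal per-round efficiency that takes only the values $1/d,2/d,\dots,1$.
4. We prove all of these results both for limited retention and for limited memory.

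## 2 RELATED LITERATURE

**Limited data retention.** Immorlica et al. (2024) reach squared error $\epsilon$ with window $O(d\log(d/\epsilon))$ for mean estimation and $O(d^2\log d\log(d/\epsilon))$ for linear regression. Their lower bound has order $d\log(1/\epsilon)/(\log d\,\log\log(1/\epsilon))$. The idea of carrying stochastic gradient iterates in the retained subset is theirs. Their bounds are explicit in $d$ and allow an unknown design distribution. We fix $d$ and the statistical model, and obtain exact exponents and constants.

**Estimation with finite memory.** This subject goes back to Cover (1969) and Leighton and Rivest (1986). Meron and Feder (2004) study finite-state prediction, and Berg et al. (2023) survey the area. The closest result is that of Wu et al. (2026). For Gaussian means, $K$ states, a known horizon and a public clock, they determine the minimax error of the *final* estimate. For fixed $d$ it has order $K^{-2/d}+1/n$.

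With $K=n^b$, their result implies a regret lower bound of order $n^{1-2b/d}+\ln n$. Learning first and then freezing the estimate gives an upper bound of order $n^{1-2b/d}+\sqrt n$. These agree only for $b\le d/4$. Our theorem covers every $b$, and its middle branch matches neither bound.

**The coin problem.** Braverman et al. (2020) showed that polynomially many states are needed to detect a bias of order $n^{-1/2}$ from $n$ tosses. Braverman et al. (2021) located the transition to polynomial width at bias $n^{-1/3}$. The scalar case of our Lemma 4 has the same cube root, and we claim no novelty for that exponent. We need a version that controls every singular value of a matrix-valued signal. Our use of the clock to hold part of the state is in the spirit of their stack-free recursive majority.

**Other tools.** We use the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Barnes et al. (2020) combine that inequality with Fisher information bounds under communication constraints. Counting the states that are useful near one parameter value appears in Jain and Tyagi (2018). Inequality (9) below is a discrete relative of the occupation estimates of Krylov (1980). Our algorithms use reconstruction from residues, as in phase estimation (Kitaev, 1995), and natural gradient steps (Amari, 1998).

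We recall the two computational models. In both, updates and predictions may use $n$, the current round $t$, and fresh random coins.

**Definition 1** (Retention learner; Immorlica et al., 2024). Points $z_1,z_2,\dots$ are labeled by their arrival rounds. A learner with window $m$ starts from $S_0=\emptyset$. In round $t$ it uses $S_{t-1}$ and $z_t$ to choose
$$S_t\subseteq (S_{t-1}\cup\{z_t\})\cap\{z_{t-m+1},\dots,z_t\}.$$
It computes its prediction $\hat\theta_t$ from $S_t$.

**Definition 2** (Machine). A machine with $K$ states starts from a fixed state. In round $t$ it uses its previous state and $z_t$ to choose one of at most $K$ states, from which it computes $\hat\theta_t$. It uses $m$ bits if $K\le2^m$.

## 3 PROBLEM SETUP

### 3.1 Retention–regret problem

The points are independent draws from a density $p_\theta$, where $\theta\in\Theta=[0,1]^d$ is unknown. Predictions lie in a compact cube $\Theta'$ whose interior contains $\Theta$. Predicting $c$ incurs excess loss $\Delta(\theta,c)$. The minimax regret is
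$$R_n(m)=\inf_{\text{learner}}\ \sup_{\theta\in\Theta}\ \sum_{t=1}^n\mathbb E_\theta\,\Delta(\theta,\hat\theta_t).$$
The infimum ranges either over retention learners with window $m$ or over machines with $m$ bits.

### 3.2 Assumptions

Write $\xi_\theta=\nabla_\theta\ln p_\theta$ for the score and $J(\theta)=\mathbb E_\theta\xi_\theta\xi_\theta^\top$ for the Fisher information. Let $|u|_\theta^2=u^\top J(\theta)u$.

1. **Regularity.** On $\Theta'$, the density is positive and twice continuously differentiable in $\theta$, and $J(\theta)$ is positive definite. There is a function $M$ such that $|\xi_\theta(z)|+\|\nabla_\theta\xi_\theta(z)\|\le M(z)$ for all $\theta$, and $\sup_\theta\mathbb E_\theta e^{aM}<\infty$ for some $a>0$.
2. **An identifying moment.** There is a statistic $\phi(z)\in\mathbb R^d$ with $|\phi|\le M$ whose mean $\mu(\theta)$ satisfies $|\theta-\theta'|\le C|\mu(\theta)-\mu(\theta')|$ on $\Theta$. We shift and rescale $\phi$ so that $\mu(\Theta)\subseteq[0,1]^d$.
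3. **Locally quadratic loss.** The loss $\Delta(\theta,c)$ lies between two positive constant multiples of $|c-\theta|^2$, and $\Delta(\theta,c)=(1+O(|c-\theta|))\,|c-\theta|_\theta^2$.

The following models satisfy these assumptions. In both regression models the design distribution is known and has a nonsingular second moment.

| Model | $\phi$ | $\Delta$ |
|---|---|---|
| Linear regression, sub-Gaussian $x$, noise $N(0,1)$ | $xy$ | excess square loss |
| Mean of $N(\theta,I_d)$ | $z$ | squared error |
| Logistic regression, bounded $x$ | $xy$ | twice the excess log loss |
| Source on $d+1$ letters, probabilities in a box inside the open simplex | indicators of $d$ letters | twice the excess log loss |

## 4 KEY THEORETICAL RESULTS

### 4.1 Notations

Let $\lambda=\lceil\ln^2n\rceil$. The symbol $\tilde O$ hides powers of $\lambda$, and *negligible* means $n^{-\omega(1)}$. Constants may depend on the model and on any parameters fixed before $n\to\infty$. They do not depend on $\theta$ or $t$.

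For a real number $y$, we obtain $[\![y]\!]$ by clipping $y$ to $[-\lambda,\lambda]$ and then rounding it randomly, without bias, to an adjacent multiple of $1/\lambda$. For a statistic bounded by $CM(z)$, this changes the mean negligibly and increases the variance by at most $\lambda^{-2}$.

Let $\operatorname{inv}(c)$ minimize $|\mu(\theta')-c|$ over $\theta'\in\Theta$. Assumption 2 gives
$$|\operatorname{inv}(c)-\theta|\le 2C|c-\mu(\theta)|.\tag{1}$$

**Definition 3** (Affordable rank). For $b>(d+1)/2$ and $x\in[0,1]$, let
$$r_b(x)=\max\{r\in\{1,\dots,d\}:\ x(d+r)\le2b\}.$$

### 4.2 The trade-off

**Theorem 1** (Retention versus regret). *Fix $d\ge1$ and $b>0$, and let $m=(b+o(1))\log_2n$. The following hold both for retention learners and for machines.*

1. *$R_n(m)=n^{\rho(b)+o(1)}$, where*
$$\rho(b)=\max\Big\{1-\frac{2b}d,\ \frac{d+1-2b}{2d+3},\ 0\Big\}.$$
2. *If $b>(d+1)/2$, then $R_n(m)=(\kappa(b)+o(1))\ln n$, where*
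$$\kappa(b)=\int_0^1\frac{d^2}{r_b(x)}\,dx=d+d^2\sum_{k=2}^d\frac{1}{k(k-1)}\Big(1-\frac{2b}{d+k}\Big)_+.$$

The rest of this section gives the upper bounds. The proof is completed in Section 5.2.

### 4.3 Strategy for choosing the deleted points

A pattern of retained and deleted points can encode a machine state. Keeping the old pattern until the new one is complete would double the window, and so change the regret exponent. We avoid this loss for machines whose states change slowly.

**Definition 4** (Local machine). A machine is local if, from any state in any round and for every $s\le\lambda$, only $\tilde O(1)$ states can be reached in $s$ further rounds, over all inputs and coins.

**Lemma 1** (Simulation by deletion). *For every local machine with $\tilde O(n^b)$ states, there is a retention learner with window at most $(b+o(1))\log_2n$ whose prediction in each round has the same distribution as the machine's.*

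*Proof.* See Appendix A.1.

### 4.4 Strategy for short windows

Storing a model to accuracy $\epsilon$ takes about $\epsilon^{-d}$ states. Improving it with a counter takes a further factor of about $\epsilon^{-1}$. Algorithm 1 finds room for the counter in two ways. It waits for a time slot assigned to the region containing its estimate, so that the clock records the region. It then coarsens its estimate for the duration of that slot.

> **Algorithm 1: Wait, Coarsen and Relearn**
>
> **Parameters:** $\beta\in(0,1)$ and an integer $P$. Set $\alpha=(1-\beta)/2$, $Q=\lceil n^{\alpha/P}\rceil$, $G=\lceil n^{\beta/d}\rceil$ and $H=n^{\beta/2}$. Partition $[0,1]^d$ into $G^d$ equal cubes.
>
> Start with $c=0$, and always predict $\operatorname{inv}(c)$. Run passes $k=1,\dots,P$, and afterwards keep $c$ fixed. Stop at round $n$ in any case.
>
> Pass $k$ has one slot of $d\sum_{j=1}^kQ^{2j}$ rounds for each cube.
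>
> 1. Keep $c$ unchanged until the slot of the cube containing $c$.
> 2. In that slot, do the following for $j=k,k-1,\dots,1$.
>    - Round each coordinate of $c$ down to a multiple of $HQ^{-j}$.
>    - For each coordinate $i$ in turn, sum $[\![\phi_i(z)]\!]$ over $Q^{2j}$ new points, modulo $\lambda^3Q^{j+1}$. Divide by $Q^{2j}$, round down to a multiple of $Q^{-j}$, and store the result $y_{ij}$.
> 3. For each $i$, set $u_0=0$. For $j=1,\dots,k$, let $u_j$ be the number nearest to $u_{j-1}$ that is congruent to $y_{ij}$ modulo $\lambda^3Q^{1-j}$. Set $c_i$ to $u_k$, clipped to $[0,1]$.
> 4. Erase the residues and keep $c$ unchanged for the rest of the pass.

**Lemma 2** (Polynomial regret). *Let $b>0$ and $\rho(b)<\beta<1$. For every sufficiently large fixed $P$, Algorithm 1 is a local machine with $O(n^b)$ states and regret $\tilde O(n^{\beta+1/P})$.*

*Proof.* See Appendix A.2.

### 4.5 Strategy for long windows

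At round $t$, an accurate model takes about $t^{d/2}$ states, and each gradient counter takes about $t^{1/2}$. A machine with $n^b$ states can therefore run $r_b(\log_nt)$ counters. Algorithm 2 rotates them among the coordinates.

> **Algorithm 2: Natural Gradient with Rotating Counters**
>
> 1. Until round $t_0=\lambda^{16}$, store the coordinatewise sum of $[\![\phi(z)]\!]$ and predict $\operatorname{inv}$ of the average. Let $c_0$ be the last prediction, rounded to a grid of mesh $1/(\lambda^2\sqrt{t_0})$.
> 2. Epoch $k\ge1$ has length $\ell_k=d\lceil t_{k-1}/\lambda\rceil$ and ends at $t_k=t_{k-1}+\ell_k$. Put $r_k=r_b(\log_nt_{k-1})$ and $c=c_{k-1}$. Predict $c$ until the update in step 4.
> 3. Split the epoch into $d$ equal phases. In phase $p$, keep a counter summing $[\![(J(c)^{-1/2}\xi_c(z))_i]\!]$ for each of the coordinates $i=p,\dots,p+r_k-1\pmod d$. At the end of the phase, store the totals rounded to multiples of $\sqrt{t_k}/\lambda^2$.
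> 4. Add the stored totals coordinatewise to obtain $\tilde U_k$, and erase them. Let $c_k$ be
> $$c+\frac{d}{r_kt_k}J(c)^{-1/2}\tilde U_k,$$
> rounded to a grid of mesh $1/(\lambda^2\sqrt{t_k})$.
>
> If a counter exceeds $\lambda^3\sqrt{t_k}$ in absolute value, or if $c_k\notin\Theta'$, enter an absorbing failure state that predicts $0$.

**Lemma 3** (Logarithmic regret). *Let $b>(d+1)/2$. Algorithm 2 is a local machine with $\tilde O(n^b)$ states. Its expected loss in round $t\le n$ is $O(1/t)$. Uniformly for $\lambda^{18}\le t\le n$, it is at most*
$$(1+o(1))\frac{d^2}{t\,r_b(\log_nt)}.$$

*Proof.* See Appendix A.3.

## 5 MAIN INSIGHTS

Low regret forces a learner to spend most of its time in states that predict well. For a typical $\theta$, few states do so. We show that a process confined to few states can gather information in only a few directions at once.

### 5.1 Analysis of the information gathered by few states

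**Lemma 4** (Rank inequality). *Let $Z_1,\dots,Z_T$ be independent. Let $\zeta_j=\zeta_j(Z_j)\in\mathbb R^d$ have mean zero, covariance at most $I_d$, and norm at most $B$, where $B\ge1$. Let $V_0$ be constant and $V_j=f_j(V_{j-1},Z_j)$, with $V_0,\dots,V_{T-1}$ taking finitely many values. Let $F=F(V_T)\in\mathbb R^d$ be bounded, and put $\sigma^2=\mathbb E|F|^2$.*

*Mark any $N$ pairs $(j,v)$ with $0\le j<T$. Let $u$ be the expected number of $j<T$ for which $(j,V_j)$ is unmarked. Then, for every $r\in\{0,\dots,d-1\}$,*
$$\mathbb E\Big\langle F,\sum_{j=1}^T\zeta_j\Big\rangle\le\sigma\Big(\sqrt{rT}+\sqrt{du}+8d^{3/2}B\,N^{1/(r+3)}\Big).$$

*Proof.* See Appendix B.1.

Without a limit on states, the corresponding bound is $\sigma\sqrt{dT}$. The lemma replaces $d$ by $r$ when $u\ll T$ and there are far fewer than $T^{(r+1)/2}$ marked states per step.

### 5.2 Relation between information and regret

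We prove the lower bounds for a class that contains both of our models.

**Definition 5** (Hybrid learner). A hybrid learner holds a label $v_t$ with at most $2^m$ values and can read the whole window $W_t=(z_{t-m+1},\dots,z_t)$. It computes $v_t$ from $v_{t-1}$, $W_{t-1}$ and $z_t$, and predicts $\hat\theta_t=g_t(v_t,W_t)$. Both rules may depend on $n$, $t$ and random coins. The initial label is fixed.

For a machine, the label is its state. For a retention learner, it records which points of the window are retained.

Give $\theta$ the prior density $w(\theta)=\prod_i2\sin^2(\pi\theta_i)$ on $\Theta$, and write $\bar{\mathbb E}$ for the resulting joint expectation. Define
$$e_t=\bar{\mathbb E}\Delta(\theta,\hat\theta_t),\qquad \bar R=\sum_{t=1}^ne_t,\qquad \Xi_t=\sum_{s=1}^t\xi_\theta(z_s).$$
Let $N_t(\delta)$ be the number of labels $v$ with $|g_t(v,W_t)-\theta|\le\delta$.

**Lemma 5** (Information available to a learner). *Consider a hybrid learner with $1\le m=O(\ln n)$. For every $t\le n$ and $\delta>0$,*
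$$\bar{\mathbb E}N_t(\delta)\le\tilde O(2^m\delta^d)+n^{-\omega(1)}.\tag{2}$$
*Moreover, let $F\in\mathbb R^d$ be a bounded function of $(\theta,\hat\theta_t)$, and put $\sigma^2=\bar{\mathbb E}|F|_\theta^2$. For every $r\in\{0,\dots,d-1\}$,*
$$\bar{\mathbb E}\langle F,\Xi_t\rangle\le\sigma\Big[(1+\lambda^{-1})\sqrt{rt}+\tilde O\Big(1+\frac{\sqrt{\bar R}}{\delta}+(t\,2^m\delta^d)^{1/(r+3)}\Big)\Big].\tag{3}$$

*Proof.* See Appendix B.2.

**Lemma 6** (Lower bounds). *Consider any sequence of hybrid learners with $m=(b+o(1))\log_2n$.*

1. *We have $\bar R\ge n^{\rho(b)-o(1)}$.*
2. *Suppose that $b>(d+1)/2$ and $\bar R\le n^{o(1)}$. Let $X\subset(0,1]$ be compact and avoid the points $2b/(d+k)$ for $1\le k\le d$. Then, uniformly over $t$ with $\log_nt\in X$,*
$$e_t\ge(1-o(1))\frac{d^2}{t\,r_b(\log_nt)}.$$

*Proof.* See Appendix B.3.

The unrestricted optimal loss is asymptotically $d/t$. By Lemmas 3 and 6, the best efficiency of a low-regret learner at round $n^x$ is therefore $r_b(x)/d$, away from the jumps of $r_b$. Extra retention improves this efficiency only when it pays for a whole additional counter.

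*Proof of Theorem 1.* Fix $b'<b$. A local machine with $\tilde O(n^{b'})$ states fits in $m$ bits for large $n$. By Lemma 1, it can also be simulated with window $m$.

Apply Lemma 2 at $b'$. Letting $P\to\infty$, then $\beta\downarrow\rho(b')$, and then $b'\uparrow b$ gives the upper bound in part 1. For part 2, take $b'>(d+1)/2$. Summing the bounds of Lemma 3 gives regret at most $O(\ln\ln n)+(\kappa(b')+o(1))\ln n$. Now let $b'\uparrow b$, using the continuity of $\kappa$.

Worst-case regret is at least $\bar R$, so Lemma 6 gives the lower bound in part 1. For part 2 it suffices to consider learners with regret $O(\ln n)$. If $X$ in Lemma 6 is a finite union of closed intervals, summing over $t$ gives
$$\bar R\ge(1-o(1))\ln n\int_X\frac{d^2}{r_b(x)}\,dx.$$
Let the measure of $X$ tend to $1$. The closed form of $\kappa$ follows from the identity $\frac1r=\frac1d+\sum_{k=2}^d\frac{\mathbf 1\{r<k\}}{k(k-1)}$. ∎

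## 6 EXAMPLE

For linear regression with two features, Theorem 1 gives four regimes.

| Window $b\log_2n$ | Minimax regret | Limiting factor |
|---|---|---|
| $0<b\le4/5$ | $n^{1-b+o(1)}$ | storing the model |
| $4/5\le b\le3/2$ | $n^{(3-2b)/7+o(1)}$ | improving the model while using it |
| $3/2<b\le2$ | $(4-b+o(1))\ln n$ | only one counter in late rounds |
| $b\ge2$ | $(2+o(1))\ln n$ | statistical noise |

At $b=1$, the window can encode a model with squared error of order $1/n$. Nevertheless, every learner suffers regret at least $n^{1/7-o(1)}$. In dimension $d$, the corresponding window $b=d/2$ has regret $n^{1/(2d+3)+o(1)}$.

## 7 CONCLUSION

We determined the regret exponent for every logarithmic retention window, and the leading constant for $b>(d+1)/2$. To this precision, one round of retention is worth one bit of memory.

The results concern fixed dimension, a known model, a known horizon and a public clock. At $b=(d+1)/2$ we determine only the exponent. The codes in Lemma 1 come from a probabilistic argument, and we do not bound running time. Growing dimension, unknown design distributions and efficient deletion rules remain to be studied.

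## A Proofs for Section 4

### A.1 Proof of Lemma 1

Let $K=n^{b+o(1)}$ bound the number of states, and let the integer $\Lambda=\tilde O(1)$ bound the reachable sets in Definition 4. Set
$$a=\lceil\sqrt{\log_2K}\rceil,\qquad s=6\Lambda+2a^2,\qquad h=\lceil\log_2(s\Lambda)\rceil=O(\ln\ln n).$$
Divide time into *blocks* of $a+h$ rounds and *cycles* of $a$ blocks. For large $n$, a cycle is shorter than $\lambda$. Call the machine's state at the start of cycle $i$ its $i$th *checkpoint*.

**The codes.** For each cycle $i$, we choose an injection $\mathcal C_i$ from possible checkpoints to words made of $a$ pieces of $a$ bits each.

Fix $j\in\{1,\dots,a\}$, a prefix of $j$ pieces and a suffix of $a-j$ pieces. Their *list* is the set of possible $i$th checkpoints $v$ such that:

- $\mathcal C_i(v)$ starts with the prefix;
- $v$ is reachable from an $(i-1)$st checkpoint whose codeword under $\mathcal C_{i-1}$ ends with the suffix.

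In the first cycle, the list consists of the initial state.

We choose the codes inductively so that all lists have fewer than $s$ elements. Since $\mathcal C_{i-1}$ is injective, at most $2^{aj}\Lambda$ states satisfy the second condition. Under a uniformly random injection $\mathcal C_i$, any $s$ distinct states all receive the given prefix with probability at most $2^{-ajs}$. The probability that the list has at least $s$ elements is therefore at most
$$\binom{2^{aj}\Lambda}{s}2^{-ajs}\le(e\Lambda/s)^s\le2^{-s}.$$
There are $a2^{a^2}<2^s$ choices of $j$, prefix and suffix, so a suitable $\mathcal C_i$ exists.

**The learner.** A completed block represents a string of $a+h$ bits, with a retained point meaning $1$ and a deleted point meaning $0$. In block $j$ of cycle $i$, the first $a$ bits are piece $j$ of the current checkpoint's codeword. The last $a$ completed blocks thus give a prefix and a suffix whose list contains the checkpoint.

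The other $h$ bits specify the position of the checkpoint in that list. They also specify the machine's state at the end of the block, among the at most $\Lambda$ states reachable from the checkpoint. Hence the last $a$ completed blocks determine both the checkpoint and the machine's latest block-end state. At the end of a cycle, that state becomes the next checkpoint.

While a new block arrives, the learner retains all of its points and leaves the preceding $a$ blocks unchanged. In the block's last round, it decodes the state and runs the machine over the block. It then writes the required string by deleting points, and deletes the oldest block.

To predict inside a block, it runs the machine with fresh coins from the decoded state over the points received so far. This gives the correct distribution in every round. The window needed is at most $(a+1)(a+h)=(b+o(1))\log_2n$. ∎

### A.2 Proof of Lemma 2

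Since $\beta>\rho(b)$ and $\alpha=(1-\beta)/2$,
$$d\alpha<b,\qquad (d+1)\alpha-\frac{d+2}{2}\beta<b.\tag{4}$$

**Correctness.** By Hoeffding's inequality and a union bound, the following holds except with negligible probability. Every level-$j$ average in step 2, taken before modular reduction, is within $\lambda^2Q^{-j}$ of $\mu_i(\theta)$. Losses are bounded, so we may restrict attention to this event.

On it, $y_{ij}$ is congruent modulo $\lambda^3Q^{1-j}$ to a number within $2\lambda^2Q^{-j}$ of $\mu_i(\theta)$. Suppose that $|u_{j-1}-\mu_i(\theta)|\le2\lambda^2Q^{1-j}$, as holds for $j=1$. That number is then within $4\lambda^2Q^{1-j}$ of $u_{j-1}$. This is less than half the modulus, so the number is $u_j$.

By induction, pass $k$ produces a point of $Q^{-k}\mathbb Z^d\cap[0,1]^d$ within $\tilde O(Q^{-k})$ of $\mu(\theta)$.

**Number of states.** An idle machine stores $c$ and one bit recording whether it has already worked in this pass. This takes $O(Q^{dk})$ states.

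Consider a working machine at level $j$. The clock identifies the cube in which its estimate lay at the start of the slot. The grids in step 2 are nested, so $c$ is that estimate rounded down to mesh $HQ^{-j}$. Thus $c$ has at most $(2+Q^j/(GH))^d$ possible values.

There are at most $d(k-j+1)$ stored residues, each with $\lambda^3Q$ values. There is also one counter with $\lambda^4Q^{j+1}$ values. The product is
$$\tilde O\Big(\Big(1+\frac{Q^{dj}}{(GH)^d}\Big)Q^{d(k-j+1)+j+1}\Big)\le\tilde O\Big(Q^{d+1}\Big(Q^{dk}+\frac{Q^{(d+1)k}}{(GH)^d}\Big)\Big).$$
We have $Q^k=O(n^\alpha)$ and $(GH)^d\ge n^{(d+2)\beta/2}$. By (4), the total is $O(n^b)$ when $P$ is large enough.

**Locality.** The counter moves by at most $\lambda^2$ grid units per round. All other changes are deterministic and occur at scheduled times at least $Q^2>\lambda$ rounds apart. Hence the machine is local.

**Regret.** By (1), the loss is $O(|c-\mu(\theta)|^2)$. There are three contributions.

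- Pass $k$ has $O(G^dQ^{2k})$ idle rounds, each with loss $\tilde O(Q^{2-2k})$. They cost $\tilde O(n^\beta Q^2)$.
- Level $j$ of the working slot has $dQ^{2j}$ rounds, each with loss $\tilde O(H^2Q^{-2j}+Q^{2-2k})$. It costs $\tilde O(n^\beta+Q^2)$.
- The rounds after pass $P$, if any, cost $\tilde O(nQ^{-2P})\le\tilde O(n^\beta)$.

The numbers of passes and levels are constant, and $Q^2=O(n^{1/P})$. ∎

### A.3 Proof of Lemma 3

**States and locality.** Step 1 uses $\tilde O(1)$ states. In epoch $k$, the estimate has $\tilde O(t_k^{d/2})$ values. The active counters together have $\tilde O(t_k^{r_k/2})$ values, and the stored totals have $\tilde O(1)$ values. By the definition of $r_k$, the product is $\tilde O(n^b)$. Locality follows as in Appendix A.2, since phases are longer than $\lambda$.

**Expansions.** Assumption 1 and Taylor's theorem give
$$p_\theta/p_c=1+\langle\theta-c,\xi_c\rangle+O\big(|\theta-c|^2(1+M)^2e^{|\theta-c|M}\big).$$
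Also $|\xi_\theta-\xi_c|\le M|\theta-c|$. For $c$ sufficiently close to $\theta$, it follows that
$$\mathbb E_\theta\xi_c=J(c)(\theta-c)+O(|\theta-c|^2),\tag{5}$$
and that both $\operatorname{Cov}_\theta\xi_c$ and $J(\theta)$ equal $J(c)+O(|\theta-c|)$.

**Step 1.** By (1), the expected loss is $O(1/t)$ for $t\le t_0$, and $\mathbb E|c_0-\theta|^2=O(1/t_0)$. By Hoeffding's inequality, $|c_0-\theta|=O(\lambda^2/\sqrt{t_0})$ except with negligible probability.

**One epoch.** Let $U_k$ be the analogue of $\tilde U_k$ formed from the unrounded phase totals, ignoring the failure rule in epoch $k$. Given the past, each of its coordinates is a sum of $r_k\ell_k/d$ independent terms. With $c=c_{k-1}$, put
$$Y_k=\ell_k(c-\theta)+\frac d{r_k}J(c)^{-1/2}U_k.$$
In the absence of failure, step 4 gives
$$t_k(c_k-\theta)=t_{k-1}(c_{k-1}-\theta)+Y_k+O(\sqrt{t_k}/\lambda^2).\tag{6}$$

Let $\mathcal G_k$ be the event that there is no failure through epoch $k$ and that $|c_i-\theta|\le\lambda^3/\sqrt{t_i}$ for all $i\le k$. On $\mathcal G_{k-1}$, equation (5) shows that
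$$\mathbb E[Y_k\mid\text{past}]=O(\ell_k\lambda^6/t_k)=O(\lambda^5).$$
Define $Y_k'=Y_k-\mathbb E[Y_k\mid\text{past}]$ on $\mathcal G_{k-1}$, and $Y_k'=0$ otherwise. These are martingale differences. On $\mathcal G_{k-1}$, each summand of $U_k$ has conditional variance at most $1+o(1)$, and $J(c)=J(\theta)+o(1)$. Hence
$$\mathbb E|Y_k'|_\theta^2\le(1+o(1))\frac{d^2}{r_k^2}\cdot d\cdot\frac{r_k\ell_k}{d}=(1+o(1))\frac{d^2\ell_k}{r_k}.\tag{7}$$

Apply Hoeffding's inequality to all partial sums of the counters. On $\mathcal G_{k-1}$, except with negligible probability, we get $|Y_k'|=O(\lambda^2\sqrt{\ell_k})$, and every counter stays within
$$O\big(\lambda^2\sqrt{\ell_k}+\ell_k\lambda^3/\sqrt{t_k}\big)=O(\lambda^2\sqrt{t_k}).$$
In particular, no counter overflows.

**Summing the epochs.** There are at most $\lambda^2$ epochs, and $\sum_{i\le k}\sqrt{t_i}=O(\lambda\sqrt{t_k})$. The conditional means sum to $O(\lambda^7)=O(\sqrt{t_0}/\lambda)$. So, on $\mathcal G_{k-1}$ and without overflow, (6) yields
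$$t_k(c_k-\theta)=t_0(c_0-\theta)+\sum_{i\le k}Y_i'+O(\sqrt{t_k}/\lambda).\tag{8}$$
The high-probability bounds above make the right side $O(\lambda^{5/2}\sqrt{t_k})$, which implies $\mathcal G_k$. By induction, all the events $\mathcal G_k$ hold except with negligible probability.

The ranks $r_i$ are nonincreasing. By (7), (8) and orthogonality of martingale differences,
$$t_k\big(\mathbb E[\,|c_k-\theta|_\theta^2\,\mathbf 1_{\mathcal G_k}]\big)^{1/2}\le O(\sqrt{t_0})+(1+o(1))\,d\sqrt{t_k/r_k}.$$
For $t_k\le t<t_{k+1}$, the prediction is $c_k$. In this range $t_k=(1-o(1))t$ and $r_k\ge r_b(\log_nt)$. Assumption 3 now gives both loss bounds. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 4

Ignore states of probability zero. Define $q_j(v)=\mathbb E[F\mid V_j=v]$ and, for $j<T$,
$$p_j(v)=\Pr(V_j=v),\qquad A_j(v)=\mathbb E[q_{j+1}(V_{j+1})\zeta_{j+1}^\top\mid V_j=v].$$
In sums over pairs $(j,v)$, we abbreviate these to $p$ and $A$. Let $s_1\ge\dots\ge s_d$ be the singular values of $A$.

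By independence, $q_j(V_j)=\mathbb E[F\mid Z_1,\dots,Z_j]$. The quantity to be bounded is therefore $\sum p\operatorname{tr}A$.

**Step 1: a variance bound.** Since $\zeta_{j+1}$ is centered and has covariance at most $I_d$, applying Cauchy–Schwarz to each row gives
$$\|A_j(v)\|_F^2\le\mathbb E\big[|q_{j+1}(V_{j+1})-q_j(v)|^2\,\big|\,V_j=v\big].$$
Martingale increments are orthogonal, so $\sum p\|A\|_F^2\le\sigma^2$.

**Step 2: a coupling bound.** We claim that, for each $k\in\{1,\dots,d\}$,
$$\sum p^{1+1/k}s_k\le8B\sqrt d\,\sigma.\tag{9}$$
Let $\Gamma\sim N(0,I_d)$. We construct variables $\tilde V_j$, correlated with $\Gamma$, such that each $\tilde V_j$ has the same law as $V_j$. Start with $\tilde V_0=V_0$.

Given $\tilde V_j=v$, put
$$D=A_j(v)^\top\big(\Gamma-\mathbb E[\Gamma\mid\tilde V_j=v]\big),\qquad h=\frac1{2B}\Big(\frac D{|D|}-\mathbb E\Big[\frac D{|D|}\,\Big|\,\tilde V_j=v\Big]\Big),$$
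where $D/|D|=0$ if $D=0$. Then $|h|\le1/B$ and $\mathbb E[h\mid\tilde V_j]=0$.

Given $(\tilde V_j,\Gamma)$, draw $\tilde Z$ with density $1+\langle h,\zeta_{j+1}(z)\rangle$ relative to the law of $Z_{j+1}$. This density is nonnegative and integrates to $1$. Set $\tilde V_{j+1}=f_{j+1}(\tilde V_j,\tilde Z)$. Conditionally on $\tilde V_j$ alone, the density averages to $1$, so $\tilde V_{j+1}$ has the required law.

The construction gives
$$\mathbb E[q_{j+1}(\tilde V_{j+1})\mid\tilde V_j,\Gamma]=q_j(\tilde V_j)+A_j(\tilde V_j)h.$$
Both $h$ and $D$ are centered given $\tilde V_j$. Therefore
$$\mathbb E\langle\Gamma,q_{j+1}(\tilde V_{j+1})\rangle-\mathbb E\langle\Gamma,q_j(\tilde V_j)\rangle=\mathbb E\langle D,h\rangle=\frac{\mathbb E|D|}{2B}.\tag{10}$$

Fix $v$, and let $\Pi$ project onto the top $k$ left singular vectors of $A_j(v)$. On the event $\tilde V_j=v$, we have $|D|\ge s_k|\Pi\Gamma-y|$ for a fixed point $y$ in the range of $\Pi$.

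A ball of radius $\varepsilon$ has standard $k$-dimensional Gaussian measure at most $(2\varepsilon/\sqrt{2\pi})^k\le\varepsilon^k$. Conditioning on an event of probability $p$ multiplies this bound by at most $1/p$. Taking $\varepsilon=(p/2)^{1/k}$ gives
$$\mathbb E\big[|D|\,\big|\,\tilde V_j=v\big]\ge s_k\varepsilon/2\ge s_kp^{1/k}/4.$$
Now sum (10) over $j$. The left side telescopes to $\mathbb E\langle\Gamma,F(\tilde V_T)\rangle\le\sqrt d\,\sigma$. This proves (9).

**Step 3: interpolation.** Take $k=r+1$. By Hölder's inequality and the first two steps,
$$\sum_{\text{marked}}p\,s_k\le\Big(\sum p\,s_k^2\Big)^{\frac1{k+2}}\Big(\sum p^{1+1/k}s_k\Big)^{\frac k{k+2}}N^{\frac1{k+2}}\le8B\sqrt d\,\sigma N^{\frac1{r+3}}.$$
On marked pairs, use $\operatorname{tr}A\le\sum_is_i\le\sqrt r\|A\|_F+d\,s_{r+1}$. On unmarked pairs, use $\operatorname{tr}A\le\sqrt d\|A\|_F$. Step 1 and Cauchy–Schwarz give
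$$\sum p\|A\|_F\le\sigma\sqrt T,\qquad\sum_{\text{unmarked}}p\|A\|_F\le\sigma\sqrt u.$$
Adding the three contributions proves the lemma. ∎

### B.2 Proof of Lemma 5

**Proof of (2).** Fix the coins and a label $v$. Then $g=g_t(v,W_t)$ is a function of at most $m$ points.

Partition $\Theta$ into $\tilde O(1)$ cubes of diameter at most $1/(m\lambda)$. Except with negligible probability, every point of $W_t$ has $M(z)\le\lambda$. On this event, the likelihood of $W_t$ under $\theta$ is at most $e$ times its likelihood under the center $\theta_0$ of the cube containing $\theta$. Hence
$$\int_\Theta\Pr\nolimits_\theta(|g-\theta|\le\delta)\,d\theta\le e\sum_{\theta_0}\mathbb E_{\theta_0}\operatorname{vol}\{\theta:|g-\theta|\le\delta\}+n^{-\omega(1)}=\tilde O(\delta^d)+n^{-\omega(1)}.$$
Since $w\le2^d$, summing over the at most $2^m=n^{O(1)}$ labels proves (2).

**Proof of (3).** For fixed $\theta$, let $\chi_s$ be the centered version of
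$$J(\theta)^{-1/2}\xi_\theta(z_s)\,\mathbf 1\{M(z_s)\le\lambda\}.$$
It has norm $O(\lambda)$ and covariance at most $I_d$. Its $L^2$ distance from $J(\theta)^{-1/2}\xi_\theta(z_s)$ is negligible. With $F'=J(\theta)^{1/2}F$, it therefore suffices to bound $\bar{\mathbb E}\langle F',\sum_{s\le t}\chi_s\rangle$.

The window can take infinitely many values, and we remove it by conditioning. Let $L=\lambda m$. Color the rounds periodically, with $L$ *private* rounds followed by $m$ *public* rounds. Each round is private in exactly $L$ of the $L+m$ shifts of this coloring. Thus $\sum_{s\le t}\chi_s$ equals $1+1/\lambda$ times the average, over shifts, of the sum over private rounds.

Fix a shift, and condition on $\theta$, the coins and all public points. The private rounds in $[1,t]$ form $T\le t/L+2$ maximal intervals. If $T=0$, the shift contributes nothing. Otherwise define:

- $Z_j$ to be the data in interval $j$;
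- $\zeta_j=L^{-1/2}\sum\chi_s$, summed over interval $j$;
- $V_{j-1}$ to be the label just before interval $j$;
- $V_T=\hat\theta_t$.

Just before each interval, the window contains only public points. So $V_0$ is constant, and $V_j$ is a function of $V_{j-1}$ and $Z_j$. Lemma 4 applies with $B=\tilde O(1)$.

Mark a label if its prediction at that time is within $\delta$ of $\theta$. If the first interval starts at round $1$, mark the initial label. Markov's inequality, Assumption 3 and (2) give
$$\bar{\mathbb E}u=O(\bar R/\delta^2),\qquad \bar{\mathbb E}N\le\tilde O(1+t\,2^m\delta^d).$$

Multiply the conclusion of Lemma 4 by $\sqrt L$, and average over the conditioning. By Cauchy–Schwarz and the concavity of $y\mapsto y^{2/(r+3)}$, the private rounds contribute at most
$$\sigma\sqrt L\Big(\sqrt{rT}+\sqrt{d\,\bar{\mathbb E}u}+8d^{3/2}B\,(\bar{\mathbb E}N)^{1/(r+3)}\Big).$$
Since $L=\tilde O(1)$ and $LT\le t+2L$, averaging over shifts proves (3). ∎

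### B.3 Proof of Lemma 6

Assumption 1 allows differentiation under the expectation, so
$$\mathbb E_\theta\langle\hat\theta_t-\theta,\Xi_t\rangle=\operatorname{div}_\theta\mathbb E_\theta\hat\theta_t.$$
The prior vanishes on the boundary of $\Theta$, and $\int|\nabla w|^2/w<\infty$. Integration by parts and Cauchy–Schwarz give
$$\bar{\mathbb E}\langle\hat\theta_t-\theta,\Xi_t\rangle=d-\int\langle\nabla w,\mathbb E_\theta\hat\theta_t-\theta\rangle\,d\theta=d+O(\sqrt{e_t}).\tag{11}$$

**Part 1.** We treat the three terms of $\rho(b)$ separately.

At $t=1$, the left side of (11) is $O(\sqrt{e_1})$. Thus $\bar R\ge e_1$ is bounded below by a positive constant, which gives the term $0$.

Next, choose $t$ with $e_t\le\bar R/n$. If $\delta$ is a large constant multiple of $\sqrt{\bar R/n}$, then $|\hat\theta_t-\theta|\le\delta$ with probability at least $1/2$. Hence $\bar{\mathbb E}N_t(\delta)\ge1/2$, and (2) gives $\bar R\ge n^{1-2b/d-o(1)}$.

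The remaining term is less than $1/2$, so we may assume $\bar R\le\sqrt n$. Fix $\eta>0$. Apply (3) at the same $t$, with
$$r=0,\qquad F=\hat\theta_t-\theta,\qquad\delta=n^\eta\bar R/\sqrt n.$$
Here $\sigma=O(\sqrt{\bar R/n})$, so $\sigma\cdot\tilde O(1+\sqrt{\bar R}/\delta)=o(1)$. Together with (11), this gives
$$d-o(1)\le\tilde O\Big(\sqrt{\bar R/n}\,\big(n\,2^m\delta^d\big)^{1/3}\Big).$$
Cubing and substituting for $\delta$ yields
$$\bar R^{\,d+3/2}\ge n^{(d+1)/2-b-d\eta-o(1)}.$$
Letting $\eta\downarrow0$ completes part 1.

**Part 2.** Let $t=n^x$ with $x\in X$, and put $r=r_b(x)$. We may assume $e_t\le d^2/t$, since otherwise there is nothing to prove. Set
$$F=(\hat\theta_t-\theta)\,\mathbf 1\{|\hat\theta_t-\theta|\le1/\lambda\}.$$
Assumption 3 gives $\sigma^2\le(1+o(1))e_t$.

The discarded event has probability $O(\lambda^2/t)$, and $\bar{\mathbb E}|\Xi_t|^4=O(t^2)$. By Hölder's inequality, its contribution to (11) is
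$$O\big(\sqrt{e_t}\cdot\sqrt t\cdot(\lambda^2/t)^{1/4}\big)=o(1).$$
Thus $\bar{\mathbb E}\langle F,\Xi_t\rangle=d+o(1)$. It remains to show that
$$\bar{\mathbb E}\langle F,\Xi_t\rangle\le(1+o(1))\,\sigma\sqrt{rt}.\tag{12}$$

If $r=d$, this is Cauchy–Schwarz. If $r<d$, the choice of $X$ gives an $\eta'>0$, independent of $x$, such that
$$b\le x(d+r+1)/2-\eta'.$$
Take $\delta=t^{-1/2}n^{\eta'/(2d)}$. Then
$$\frac{\sqrt{\bar R}}\delta\le\sqrt t\;n^{-\eta'/(2d)+o(1)},\qquad t\,2^m\delta^d\le t^{(r+3)/2}\,n^{-\eta'/2+o(1)}.$$
Since $x$ is also bounded away from $0$, the $\tilde O$ term in (3) is $o(\sqrt t)$ uniformly on $X$. This proves (12), and hence $e_t\ge(1-o(1))\,d^2/(rt)$. ∎
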